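# A Short Proof of the Aggregation Bound for Average Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Ortner's bound on the loss caused by aggregating similar states of an average reward Markov decision process (MDP). The proof evaluates the Poisson equation at one extremal state of each block and averages over the blocks. It uses no auxiliary MDP, no perturbation theorem, and no results on exact aggregation. The bounds for optimal policies follow from the same inequality, and in all bounds the mixing time term is halved.

## 1 Introduction

A large MDP can be made smaller by merging states that have nearly the same rewards and transition probabilities. The main theorem of Ortner [1, Theorem 5] bounds the resulting change in the average reward of a policy in terms of the mixing time of the *original* process. It extends bounds for discounted rewards by Even-Dar and Mansour [2] and Ferns et al. [3]. According to [1], Ren and Krogh [4] obtained a similar bound with a larger parameter.

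The proof in [1] perturbs the MDP into one that can be aggregated exactly. It then identifies the stationary distributions of that exact aggregation, and controls the perturbation by a theorem of Hunter [5]. Ortner, Maillard and Ryabko [6] later bounded the change in the optimal average reward in terms of the diameter. More recently, Ortner [7] solved the Poisson equation explicitly by mean first passage times, which gives an elementary route to perturbation bounds of Hunter's type.

Here we compare the original and the aggregated MDP directly. We use the formula of [7], which we reprove in a few lines, and take its minimum or maximum on each block. Blockwise extrema of a value function are a known device for discounted problems. They are used to prove the bound of Tsitsiklis and Van Roy [8], which concerns a value function that varies little within blocks; see Li and Bertsekas [9], who follow [10, Proposition 6.8]. Our argument needs no estimate of that variation, because at an extremal state it has the favorable sign. Bounding an average reward by statewise inequalities is also classical [11, 12]. Our contribution is the observation that these ideas replace the whole construction of [1].

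Section 2 fixes the setting, and Sect. 3 contains the complete proof of the main theorem. Section 4 derives the other upper bounds of [1]. Section 5 compares the proof with the earlier approach.

## 2 Preliminaries

The setting is that of [1].

**Definition 1.** An *MDP* $\mathcal M=\langle S,A,p,r\rangle$ has finite sets $S$ of states and $A$ of actions, transition probabilities $p_a(s,u)$, and mean rewards $r_a(s)\in[0,1]$. For $B\subseteq S$ we write $p_a(s,B):=\sum_{u\in B}p_a(s,u)$.

Throughout, $\mathcal M$ is *ergodic*: each policy $\sigma:S\to A$ induces an irreducible Markov chain. If $\mu$ is the stationary distribution of this chain, the *average reward* of $\sigma$ is $\rho_\sigma(\mathcal M):=\sum_s\mu(s)\,r_{\sigma(s)}(s)$. Once a policy is fixed, we drop the action from the notation.

**Definition 2.** In the chain induced by $\sigma$, let $m_{st}<\infty$ be the expected first time $n\ge1$ at which the chain started in $s$ is in $t$. The *mixing time* is
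$$\kappa_\sigma:=\sum_{t\in S}m_{st}\,\mu(t).$$

This sum is known not to depend on $s$. The proof does not use that fact, and one may equally read $\kappa_\sigma$ as the maximum over $s$.

**Definition 3.** For a partition $\widehat S=\{S_1,\dots,S_k\}$ of $S$, the *aggregated MDP* $\widehat{\mathcal M}=\langle\widehat S,A,\widehat p,\widehat r\rangle$ is given by
$$\widehat r_a(S_i):=\frac1{|S_i|}\sum_{s\in S_i}r_a(s),\qquad \widehat p_a(S_i,S_j):=\frac1{|S_i|}\sum_{s\in S_i}p_a(s,S_j).$$
The *extension* $\pi^e$ of a policy $\pi$ on $\widehat{\mathcal M}$ plays $\pi(S_i)$ in every state of $S_i$.

A transition that is possible under $\pi^e$ gives a possible transition between the corresponding blocks under $\pi$. Hence $\widehat{\mathcal M}$ is ergodic too.

**Definition 4.** Fix $c_r,c_p>0$ and a pseudometric $d$ on $S$. A subset of $S$ is *$\varepsilon$-maximal* if it is maximal among the subsets in which all distances are less than $\varepsilon$. We call $\widehat{\mathcal M}$ a *consistent $\varepsilon$-aggregation* if all blocks are $\varepsilon$-maximal. The pseudometric is *adequate* if, whenever $d(s,s')<\varepsilon$, each action $a$ has a counterpart $a'$ with
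$$c_r\,|r_a(s)-r_{a'}(s')|<\varepsilon\quad\text{and}\quad c_p\,|p_a(s,B)-p_{a'}(s',B)|<\varepsilon\ \text{ for all $\varepsilon$-maximal }B.$$

We keep the standing convention of [1] that actions are labelled so that $a'=a$ within each block. For a consistent $\varepsilon$-aggregation with respect to an adequate pseudometric, take $B=S_j$ and average over $s'\in S_i$. This gives, for all $s\in S_i$ and $a\in A$,
$$|r_a(s)-\widehat r_a(S_i)|<\frac{\varepsilon}{c_r},\qquad \sum_{j}|p_a(s,S_j)-\widehat p_a(S_i,S_j)|<\frac{|\widehat S|\,\varepsilon}{c_p}. \tag{1}$$
Nothing else about the pseudometric will be used.

## 3 The Upper Bound on the Loss by Aggregation

For a policy $\sigma$ on $\mathcal M$, put
$$\Delta_\sigma:=\left(\frac1{c_r}+\frac{(\kappa_\sigma-1)\,|\widehat S|}{2c_p}\right)\varepsilon .$$

**Theorem 1.** *Let $\widehat{\mathcal M}$ be a consistent $\varepsilon$-aggregation of $\mathcal M$ with respect to an adequate pseudometric. Then every policy $\pi$ on $\widehat{\mathcal M}$ satisfies*
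$$\big|\rho_{\pi^e}(\mathcal M)-\rho_\pi(\widehat{\mathcal M})\big|<\Delta_{\pi^e}.$$

Theorem 5 of [1] is the weaker statement with $c_p$ in place of $2c_p$. Our only tool is the following solution of the Poisson equation, which up to sign is that of [7, Theorem 2].

**Lemma 1.** *For each policy $\sigma$ on $\mathcal M$ there is a function $h:S\to[0,\kappa_\sigma-1]$ such that for all $s\in S$,*
$$\rho_\sigma(\mathcal M)=r(s)+h(s)-\sum_{u}p(s,u)\,h(u). \tag{2}$$

*Proof.* Conditioning on the first step gives
$$m_{st}=1+\sum_{u\ne t}p(s,u)\,m_{ut}. \tag{3}$$
Multiply (3) by $\mu(s)$ and sum over $s$. By stationarity the terms $\mu(u)m_{ut}$ with $u\ne t$ cancel, leaving $\mu(t)m_{tt}=1$. As rewards lie in $[0,1]$, it follows that
$$h(s):=\sum_{t\ne s}m_{st}\,\mu(t)\,r(t)$$
lies in $[0,\kappa_\sigma-1]$. Now multiply (3) by $\mu(t)r(t)$ and sum over $t$. The result is $h(s)+r(s)=\rho_\sigma(\mathcal M)+\sum_u p(s,u)h(u)$. □

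*Proof of Theorem 1.* Let $\sigma$ be any policy on $\mathcal M$, and take $h$ from Lemma 1. In each block $S_i$ choose a state $s_i$ at which $h$ is smallest. On $\widehat{\mathcal M}$ use the policy $\widehat\sigma(S_i):=\sigma(s_i)$. Since $h(u)\ge h(s_j)$ for $u\in S_j$, equation (2) at $s_i$ gives
$$
\begin{aligned}
\rho_\sigma(\mathcal M)&\le r(s_i)+h(s_i)-\sum_j p(s_i,S_j)\,h(s_j)\\
&<\widehat r(S_i)+h(s_i)-\sum_j\widehat p(S_i,S_j)\,h(s_j)+\Delta_\sigma .
\end{aligned}
$$
The second line follows from (1). Indeed, the differences $p(s_i,S_j)-\widehat p(S_i,S_j)$ sum to zero over $j$, so in estimating their effect we may shift $h$ to have absolute value at most $(\kappa_\sigma-1)/2$.

Average these inequalities over $i$ with the stationary distribution of $\widehat\sigma$. The terms containing $h$ cancel, and we obtain
$$\rho_\sigma(\mathcal M)<\rho_{\widehat\sigma}(\widehat{\mathcal M})+\Delta_\sigma. \tag{4}$$
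If instead each $s_i$ is chosen where $h$ is largest, the same steps hold with the inequalities reversed and $-\Delta_\sigma$ in place of $\Delta_\sigma$. For $\sigma=\pi^e$, both choices give $\widehat\sigma=\pi$. □

## 4 Further Bounds

### 4.1 Optimal Policies

Inequality (4) holds even if $\sigma$ is not constant on blocks. It therefore also yields Corollary 2 of [1].

**Corollary 1.** *In the setting of Theorem 1, let $\pi^*$ and $\widehat\pi^*$ be optimal policies on $\mathcal M$ and $\widehat{\mathcal M}$, with average rewards $\rho^*$ and $\widehat\rho^*$. For $\Delta:=\max_\sigma\Delta_\sigma$,*
$$\text{(i)}\quad|\rho^*-\widehat\rho^*|<\Delta,\qquad\qquad\text{(ii)}\quad\rho^*<\rho_{\widehat\pi^{*e}}(\mathcal M)+2\Delta .$$

*Proof.* Taking $\sigma=\pi^*$ in (4) gives $\rho^*<\widehat\rho^*+\Delta$. Theorem 1 gives $\widehat\rho^*<\rho_{\widehat\pi^{*e}}(\mathcal M)+\Delta\le\rho^*+\Delta$. Both claims follow. □

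### 4.2 The Total Variation Pseudometric

Theorem 2 and Corollary 1 of [1] concern the pseudometric
$$d_v(s,s'):=\max_{a\in A}\Big\{c_r\,|r_a(s)-r_a(s')|+c_p\sum_{u}|p_a(s,u)-p_a(s',u)|\Big\}.$$
They are contained in the next statement, which does not assume consistency.

**Corollary 2.** *If $d_v(s,s')<\varepsilon$ whenever $s,s'$ share a block, then the bounds of Theorem 1 and Corollary 1 hold with $|\widehat S|$ replaced by $1$.*

*Proof.* For such $s,s'$ we have $|r_a(s)-r_a(s')|<\varepsilon/c_r$ and
$$\sum_j|p_a(s,S_j)-p_a(s',S_j)|\le\sum_u|p_a(s,u)-p_a(s',u)|<\frac{\varepsilon}{c_p}.$$
Averaging over $s'$ gives (1) without the factor $|\widehat S|$, and the proofs above used the hypotheses on the partition only through (1). □

## 5 Comparison with the Perturbation Argument

### 5.1 Which Steps Are Removed

The route of [1] has four parts:

1. Construct an MDP on $S$ that can be aggregated exactly, and check that it is close to $\mathcal M$.
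2. Bound the change in the stationary distribution by Hunter's theorem.
3. Show that the new stationary distribution, summed over blocks, is that of $\widehat{\mathcal M}$.
4. For the corollary, show from the Bellman optimality equations that the new MDP has an optimal policy that is constant on blocks.

The shortest self-contained version we can assemble from earlier work replaces Hunter's theorem as in [7], by Lemma 1 and an averaging argument. That comparison is between two chains on the same state space, so parts 1, 3 and 4 remain. The proof in Sect. 3 also uses Lemma 1 and one averaging, but the single inequality $h(u)\ge h(s_j)$ does the work of the other three parts. (We have not been able to consult [4], the appendix of [6], or the survey [13].)

One could also avoid an auxiliary MDP by lifting a solution of the Poisson equation from $\widehat{\mathcal M}$ to $\mathcal M$. This proves a different statement, as it gives the mixing time of the aggregated chain. Extremal states let us pass from $\mathcal M$ to $\widehat{\mathcal M}$ instead, and so keep the mixing time of the original chain.

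### 5.2 Why the Auxiliary MDP Needs Care

Part 1 takes more work than it receives in [1]. For $s\in S_i$ and $u\in S_j$, the proof of Theorem 5 there sets
$$\widetilde p(s,u):=p(s,u)+\frac{\widehat p(S_i,S_j)-p(s,S_j)}{|S_j|},$$
and these numbers can be negative.

*Example 1.* Take $S=\{1,2,3\}$, one action, rewards $0,0,1$, and $c_r=c_p=1$. For $0<\delta<\frac12$ let the transition matrix be
$$\begin{pmatrix}0&\frac12+\delta&\frac12-\delta\\[2pt] \frac12-\delta&0&\frac12+\delta\\[2pt] 1&0&0\end{pmatrix}.$$
The pseudometric with $d(1,2)=2\delta$ and $d(1,3)=d(2,3)=1$ is adequate. The blocks $\{1,2\}$ and $\{3\}$ give a consistent $\varepsilon$-aggregation for $2\delta<\varepsilon\le1$. Yet $\widetilde p(1,1)=-\delta/2$.

The construction can be repaired by rescaling $p(s,\cdot)$ within each block and treating blocks of probability zero separately. We recall such a rescaling from the appendix of [6]. The proof of Theorem 1 needs no such repair, since it constructs no new transition probabilities.
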